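# Optimal Topology in Attacker Engagement: A Factor of Two Between Directed and Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who postpones ejecting an intruder gains information while he is in honeypots and suffers damage while he is in normal systems. Pawlick, Nguyen, Colbert, and Zhu solved the resulting stopping problem for a fully connected network. We ask which network is best. Our attacker follows a finite Markov chain with a constant dwell time, spends a prescribed fraction of his time in honeypots, and enters at a normal system drawn from the stationary distribution. For every nondecreasing, eventually constant learning curve, we find the best value over all networks, up to the cost of one stage in a normal system. One-way rings attain it. For the capped linear curve of the original model, we also prove a sharp bound over all undirected (reversible) networks. As the dwell time tends to zero, the two optima are the fractions Φ(ρ) and Φ(2ρ) of the available information value, where ρ is a damage-to-information ratio and Φ is explicit. In this limit, one-way links are worth exactly a doubling of the ratio of honeypots to normal systems. We also show that the advantage disappears, up to the cost of one stage, if the attacker chooses his point of entry.

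## I. Introduction

An intruder who has been detected is a source of intelligence as well as a threat. If he is left in the network, he may reveal his tools and objectives to decoy systems. Whether this justifies the damage depends on where he can go next. Administrators influence his movement through segmentation and firewall rules, which can allow connections in one direction and refuse them in the other.

### A. Honeynets and Attacker Engagement

Pawlick, Nguyen, Colbert, and Zhu [1] model the decision to eject as an undiscounted Markov decision process. Each system that the attacker visits is independently normal with probability $p$ and a honeypot otherwise. The defender learns at a constant rate in honeypots until a cap is reached, and pays a constant cost rate in normal systems. The optimal policy is a threshold in the information that remains. As those authors note, independent system types describe a fully connected network.

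### B. Topology in Attacker Engagement

Suppose that the defender also designs the network, with the same share of honeypots. How valuable can engagement become? Should honeypots be grouped or dispersed? Does the direction of the links matter? Every network gives a different stopping problem, and the number of systems is unrestricted. We answer these questions with bounds that hold for all networks at once.

### C. Contributions

Let $\rho$ be the long-run damage per honeypot stage, in units of the reward for one such stage. Unless stated otherwise, the attacker follows a Markov chain and enters at a normal system drawn from its stationary distribution.

1. We determine the best value over all networks, within the cost of one normal stage, for every nondecreasing and eventually constant learning curve (Theorem 1).
2. For the learning curve of [1], we prove a sharp bound over all undirected networks (Theorem 2). For short dwell times and $\rho\ge1$, the best network recovers a fraction $1/(2\rho)$ of the information value. The best undirected network recovers $1/(4\rho)$, and the fully connected network recovers nothing.
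3. For the same curve and short dwell times, we solve both design problems when entry may also occur at a honeypot (Theorem 3).
4. We bound the distribution of the value over entry points. This solves, within the cost of one normal stage, a Stackelberg game in which the attacker selects his entry (Theorem 4 and Corollary 2).

### D. Related Work

The closest extension of [1] is by Huang and Zhu [2], who compute and learn discounted engagement policies on a given honeynet graph. Horák et al. [3] study engagement as a partially observable game, and Ngo et al. [4] place decoys in a given temporal graph. We know of no earlier result that optimizes the engagement value over topologies.

The closest mathematical precedent concerns hitting times. On $n$ states, the mean time to reach a stationary random target is at least $(n-1)/2$, with equality for a directed cycle [5]. For reversible chains it is at least $(n-1)^2/n$, with equality for the complete graph [6]. Duan and Bullo [7] survey related design problems in patrolling. This classical factor of two does not imply ours. A defender can abandon an engagement, so a network with very large mean hitting times can still be valuable.

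Our proofs borrow three ideas. These are Kingman's squaring of a stationary queueing recursion [8], the energy estimate for gradient flows [9], and Garsia's proof of the maximal ergodic theorem [10].

## II. Problem Formulation

### A. State Space and Transition Kernel

A *network* consists of a finite set of systems, a stochastic matrix $P$ on that set, and a strictly positive stationary distribution $\pi$. The systems are divided into honeypots $H$ and normal systems $N$. Write
$$p=\pi(N)\in(0,1),\qquad q=1-p,\qquad \pi_N=\pi(\,\cdot\mid N).$$
The attacker $A$ occupies system $X_t$ in stage $t=0,1,\dots$ and moves according to $P$. Each stage lasts a time $\bar T_A$. Self-loops are allowed, and a repeated visit counts like any other.

A network is *undirected* if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$. Equivalently, $A$ performs a random walk on a weighted undirected graph. The model of [1] is the *fully connected* case $P(x,y)=\pi(y)$.

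### B. Actions

The defender $D$ observes the position of $A$. Lemmas 1–2 of [1] reduce the choice of waiting times to a decision to stop or continue, and we adopt that form. A policy is a stopping time $\tau$: $D$ ejects $A$ on his arrival at $X_\tau$.

### C. Reward Function

Let $h_\tau$ and $n_\tau$ count the honeypot stages and normal stages before $\tau$. Then $D$ receives
$$g(h_\tau)-c\,n_\tau,$$
where $c>0$. The *learning curve* $g$ is nondecreasing, with $g(0)=0$ and $g(k)=g(K)>0$ for all $k\ge K$, for some integer $K$.

In [1], information arrives at rate $v$ up to a total $U^0$, and the cost rates are $C_H\le0$ and $C_N<0$. Assume $v+C_H>0$, and measure utility in units of $(v+C_H)\bar T_A$. This gives the *capped curve*
$$g(k)=\min\{k,u\},\qquad u=\frac{U^0}{v\bar T_A},\qquad c=\frac{-C_N}{v+C_H}.$$
The limit $\bar T_A\to0$ is therefore $u\to\infty$ with $c$ fixed. The main parameter is
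$$\rho=cp/q.$$
Doubling the *honeypot ratio* $q/p$ halves $\rho$.

### D. Infinite-Horizon, Undiscounted Reward

Define the value of an entry point and the value of a network by
$$V(x)=\sup_\tau\mathbb E_x\big[g(h_\tau)-c\,n_\tau\big],\qquad J=\sum_{x\in N}\pi_N(x)V(x).$$
The supremum is over bounded stopping times. By monotone convergence, allowing all almost surely finite ones gives the same value.

For fixed $g$ and $c$, let $J^*(\rho)$ be the supremum of $J$ over all networks with parameter $\rho$. Let $J^*_{\rm und}(\rho)$ be the supremum over the undirected ones. Proposition 1 explains why we may work with disconnected and weighted networks.

**Proposition 1.** *Any network can be made irreducible with an arbitrarily small loss in $V$. If $\pi$ is rational, it can be made uniform with no loss, so that $q/p$ is the ratio of the numbers of systems. Both changes preserve $p$ and preserve undirectedness.*

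*Proof.* For the first claim, use the kernel $(1-\epsilon)P(x,y)+\epsilon\pi(y)$. The payoff of each bounded policy is continuous in $\epsilon$. For the second, replace each system by a number of copies proportional to its weight, and choose a copy uniformly at each move. The choice of copy is independent noise, which does not change the value. ∎

## III. Analysis and Results

We first describe two simple networks. We then show that they are optimal in their respective classes. Define
$$\Phi(\rho)=\begin{cases}1-\rho/2,&0<\rho\le1,\\ 1/(2\rho),&\rho\ge1.\end{cases}$$
This function is strictly decreasing, and direct calculation gives
$$\Phi(\rho)=\int_0^1(1-\rho y)_+\,dy=\max_{0\le\beta\le1}\beta\Big(1-\frac{\rho\beta}2\Big)=\min_{l\ge0}\Big\{l+\frac{(1-l)_+^2}{2\rho}\Big\}.\tag{1}$$

### A. Two Building Blocks

Fix an integer $k\ge1$ and a real $m>0$. The *$(k,m)$-ring* is a directed cycle of $k$ honeypots followed by $\lceil m\rceil$ normal systems. The first normal system is skipped with probability $\lceil m\rceil-m$. Lemma 1 evaluates this network.

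**Lemma 1 (One-Way Ring).** *The $(k,m)$-ring has $\rho=cm/k$. If $Y$ is uniform on $(0,m]$, then*
$$J\ge\mathbb E\big(g(k)-c\lceil Y\rceil\big)_+\ge g(k)-k\rho/2-c.$$

*Proof.* Up to normalization, the first normal system has stationary weight $1-(\lceil m\rceil-m)$ and every other system has weight 1. Hence $p/q=m/k$. Under $\pi_N$, the number of stages before the first honeypot is distributed as $\lceil Y\rceil$. Since $D$ sees this number, he can choose between ejecting at once and waiting for the whole block of honeypots. ∎

For $\alpha>0$, the *$\alpha$-pair* has one honeypot and one normal system, with weights in the ratio $1:\alpha$. The attacker leaves the honeypot with probability $\min\{1,\alpha\}$ and leaves the normal system with probability $\min\{1,1/\alpha\}$. Lemma 2 evaluates it.

**Lemma 2 (Undirected Pair).** *The $\alpha$-pair is undirected and has $\rho=c\alpha$. For every $k\ge1$, both systems satisfy $V\ge g(k)-k\rho-c$. The term $-c$ can be omitted if $\alpha\ge1$.*

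*Proof.* Detailed balance is immediate. Let $D$ wait for $k$ honeypot stages. The expected number of normal stages is at most $\max\{1,\alpha\}$ before the first of these, and equals $\alpha$ between consecutive ones. ∎

### B. Optimal Value over All Networks

For $\lambda\ge0$, define
$$B(\lambda)=\max_{1\le k\le K}\frac{(g(k)-\lambda)_+^2}{k},\qquad \Gamma(\rho)=\min_{\lambda\ge0}\Big\{\lambda+\frac{B(\lambda)}{2\rho}\Big\}.$$
Theorem 1 identifies $\Gamma$ as the best achievable value.

**Theorem 1 (All Networks).** *For every learning curve,*
$$\Gamma(\rho)-c\le J^*(\rho)\le\Gamma(\rho)\qquad\text{and}\qquad J^*_{\rm und}(\rho)\ge\Gamma(2\rho)-c.$$
*The first lower bound is achieved by at most two rings and the second by at most two pairs, possibly together with an isolated normal system.*

*For the capped curve, $\lfloor u\rfloor\Phi(\rho)\le\Gamma(\rho)\le u\Phi(\rho)$. If $u\ge1$, a single ring with $k=\lfloor u\rfloor$ has $J\ge\lfloor u\rfloor\Phi(\rho)-c$.*

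*Proof.* See Appendix A.

**Remark 1.** The upper bound uses only stationarity of the sequence of system types. It remains true for an attacker with memory whose type sequence is stationary, even if $D$ knows the attacker's entire future path.

### C. Optimal Value over Undirected Networks

Let $\kappa=\mathbb P_\pi(X_0\in H,\ X_1\in N)$. If $\kappa=0$, then no honeypot can be reached from $N$, and $J=0$. Otherwise put $\ell=q/\kappa\ge1$. In an irreducible network, $\ell$ is the mean length of a run of honeypot stages. Theorem 2 is our main bound.

**Theorem 2 (Undirected Networks).** *For the capped curve with any $u>0$, every undirected network with $\kappa>0$ satisfies*
$$J\le u\,\Phi\!\left(2\rho\Big(1+\frac{\ell-1}{4u}\Big)\right)\le u\,\Phi(2\rho).\tag{2}$$
*Consequently,*
$$\lfloor u\rfloor\Phi(2\rho)-c\le J^*_{\rm und}(\rho)\le u\Phi(2\rho).$$
*If $u$ is an integer, $p\ge1/2$, and $c\le1/2$, then the value $u\Phi(2\rho)$ is attained exactly.*

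*Proof.* See Appendix B.

**Remark 2.** Unlike the upper bound in Theorem 1, this bound fails for a defender who sees the future. Take the fully connected network with $u=1$ and $\rho=1$. Such a defender earns $\sum_{j\ge1}qp^{j-1}(1-cj)_+$, which tends to $1/e$ as $c\to0$, whereas $\Phi(2)=1/4$.

Corollary 1 follows at once from Theorems 1–2.

**Corollary 1 (Worth of One-Way Links).** *For every learning curve,*
$$J^*_{\rm und}(\rho/2)\ge J^*(\rho)-c.$$
*For the capped curve, as $u\to\infty$ with $c$ and $p$ fixed,*
$$J^*(\rho)/u\to\Phi(\rho),\qquad J^*_{\rm und}(\rho)/u\to\Phi(2\rho).$$
*In this limit, undirected networks match the best network if and only if their honeypot ratio is at least twice as large.*

**Remark 3.** The two classes favor different layouts. The optimal ring groups honeypots into a block about long enough to exhaust the information. In an undirected network, attaining $u\Phi(2\rho)$ requires $\ell=1$, so that no honeypot leads to another. Clustering has little effect on (2) while $\ell\ll u$, but it drives $J/u$ to zero as $\ell/u\to\infty$ with $\rho$ fixed.

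### D. Entry at Any System

The robustness analysis of [1] averages over both types of initial system. The corresponding objective is $\bar V=\sum_x\pi(x)V(x)$. Theorem 3 optimizes it.

**Theorem 3 (Entry at Any System).** *For the capped curve, let $u\to\infty$ with $c$ and $p$ fixed. The supremum of $\bar V/u$ over all networks tends to*
$$q+(1-c)_+\,p\,\Phi(\rho).$$
*The supremum over undirected networks tends to*
$$\max_{0\le b\le p}\,(q+b)(1-cb/q).$$

*Proof.* See Appendix C.

**Remark 4.** Both limits equal $q$ exactly when $c\ge1$. Under this objective, sealing the honeynet off is therefore asymptotically optimal if and only if $|C_N|\ge v+C_H$. The criterion does not depend on the number of honeypots.

## IV. Robustness Evaluation

We now relax the assumption that the entry point is drawn from the stationary distribution.

### A. Equilibrium Concept

**Definition 1 (Entry Game).** *First $D$ chooses a network with parameter $\rho$. Then $A$ chooses an entry $x\in N$ and moves according to $P$, and $D$ ejects optimally. The Stackelberg value is*
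$$S(\rho)=\sup_{\rm networks}\ \min_{x\in N}V(x).$$

### B. Equilibrium Analysis

Let $F(z)=\max_{0\le k\le K}\{g(k)-zk\}$. Theorem 4 limits the share of favorable entry points.

**Theorem 4 (Distribution over Entry Points).** *For every network, every learning curve, and every $\beta\in(0,1]$,*
$$\pi_N\{x:V(x)>F(\beta\rho)\}\le\beta.$$
*For the capped curve with integer $u$, we have $F(z)=u(1-z)_+$. In that case the ring with $k=u$ satisfies $\pi_N\{V\ge F(\beta\rho)-c\}\ge\beta$ for all $\beta$ simultaneously.*

*Proof.* See Appendix D.

**Remark 5.** Theorem 4 gives a picture of the factor of two. Rank the entries from best to worst, and plot $V/u$ against the rank $\beta$. The plot lies below the curve $(1-\rho\beta)_+$. Up to rounding, a ring collects the whole area under this curve, which is $\Phi(\rho)$. By Theorem 2, an undirected network collects at most the area of the largest inscribed rectangle, which is $\Phi(2\rho)$.

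**Corollary 2 (Worst-Case Entry).** *For every learning curve, $F(\rho)-c\le S(\rho)\le F(\rho)$. The fully connected network achieves the lower bound.*

*Proof.* For each $\beta<1$, Theorem 4 gives a normal system with $V\le F(\beta\rho)$. Let $\beta\uparrow1$. In the fully connected network, waiting from a normal entry for $k\ge1$ honeypot stages takes $1+kp/q$ normal stages on average. Ejecting at once covers $k=0$. ∎

Thus no topology improves on that of [1] by more than $c$ against an attacker who selects his entry. Corollary 3 treats the opposite situation, in which entries can be concentrated where $D$ wants them.

**Corollary 3 (Concentrated Entry).** *Take the capped curve and fix $M\ge1$. Let $D$ choose a network and an entry distribution $\nu\le M\pi_N$. As $u\to\infty$, the supremum of $\mathbb E_\nu V/u$ tends to $\Phi(\rho/M)$ over all networks, and to $\Phi(2\rho/M)$ over undirected networks.*

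*Proof.* Put $\sigma=\rho$ in the first case and $\sigma=2\rho$ in the second. For $0\le l<1$, we have $g\le lu+(1-l)g$. Hence $V\le lu+(1-l)V'$, where $V'\ge0$ is the value for the cost $c/(1-l)$. Theorems 1–2 and the inequality $\Phi(z)\le1/(2z)$ give
$$\mathbb E_\nu V/u\le l+\frac{M(1-l)^2}{2\sigma}.$$
Minimizing over $l$ with (1) gives $\Phi(\sigma/M)$. For the lower bound, isolate a fraction $1-1/M$ of the normal weight and put all entries in the remainder. The remainder has parameter $\rho/M$, and Corollary 1 applies to it. ∎

## V. Example

Consider 16 normal systems and 4 honeypots, the numbers simulated in [1]. Let $\pi$ be uniform and $u=4$, so that $\rho=4c$. The table lists exact values of $J$.

| $c$ | Fully connected | Best undirected | One-way ring | Upper bound for all networks |
|---|---|---|---|---|
| 1/8 | 1.875 | 2 | 2.9375 | 3 |
| 1/4 | 0 | 1 | 1.875 | 2 |
| 1/2 | 0 | 0.5 | 0.875 | 1 |

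The fully connected values follow from the recursion (4) in Appendix B. The ring has $J=\frac1{16}\sum_{j=1}^{16}(4-cj)_+$.

For the undirected column, join every honeypot to each of $n$ normal systems, with transition probability $1/n$ in both directions. Put the remaining probability on self-loops. This earns $(n/16)(4-cn)$, which meets the bound of Theorem 2 for $n=16$, $8$, and $4$, respectively. In the last two rows, immediate ejection is optimal in the fully connected network, yet the same twenty systems can be arranged to make engagement profitable.

## VI. Discussion of Results

For the reward of [1], stationary entry at a normal system, and short dwell times, the best network is a one-way ring. Requiring undirected links costs as much as halving the honeypot ratio. Among undirected networks, the fully connected one is asymptotically optimal when $\rho\le1/2$. For larger $\rho$, it is better to attach all honeypots to a fraction $1/(2\rho)$ of the normal systems and to eject at once elsewhere.

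Theorem 2 has two limitations. First, it concerns a reversible walk, so it does not cover an attacker who avoids backtracking on an undirected graph. Second, it concerns the capped curve. For other curves we have shown only that the undirected optimum lies between $\Gamma(2\rho)-c$ and $\Gamma(\rho)$, and its exact value remains open.

## Appendix A: Proof of Theorem 1

### A. Upper Bound

Fix $\lambda\ge0$. Write $B=B(\lambda)$ and $G(k)=\sqrt{B\min\{k,K\}}$. For all $k\ge0$,
$$g(k)\le\lambda+G(k),\qquad G(k+1)^2-G(k)^2\le B.$$
Start the chain from $\pi$. Let $h_{t,j}$ and $n_{t,j}$ count the honeypot and normal stages among $t,\dots,t+j-1$, and define
$$Z_t=\sup_{j\ge0}\{G(h_{t,j})-c\,n_{t,j}\}.$$
This sequence is stationary and takes values in $[0,\sqrt{BK}]$. On every path, every ejection time earns at most $\lambda+Z_0$.

If $X_t\in N$, then $Z_t=(Z_{t+1}-c)_+$. Therefore $Z_t^2\le Z_{t+1}^2-2cZ_t$.

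If $X_t\in H$, then
$$Z_t=\sup_{j\ge0}\big(G(h_{t+1,j}+1)-c\,n_{t+1,j}\big)_+.$$
For $a\ge b\ge0$, the function $y\mapsto(a-y)_+^2-(b-y)_+^2$ is nonincreasing, so it is at most $a^2-b^2$ for $y\ge0$. Applying this for each $j$ gives $Z_t^2\le Z_{t+1}^2+B$.

Combining the two cases,
$$2cZ_0\mathbf 1\{X_0\in N\}\le Z_1^2-Z_0^2+B\,\mathbf 1\{X_0\in H\}.$$
Taking expectations gives $\mathbb E[Z_0\mid X_0\in N]\le B/(2\rho)$. Thus $J\le\lambda+B(\lambda)/(2\rho)$ for every $\lambda\ge0$.

### B. Lower Bounds

Put $\sigma=\rho$ for rings and $\sigma=2\rho$ for pairs. The functions
$$\psi_k(\lambda)=\lambda+\frac{(g(k)-\lambda)_+^2}{2k\sigma},\qquad 1\le k\le K,$$
are convex and differentiable. Let $\lambda$ minimize $\max_k\psi_k$ over $[0,\infty)$. Then $\lambda<g(K)$, because every $\psi_k$ has derivative 1 on $[g(K),\infty)$. Hence $g(k)>\lambda$ for each index that attains the maximum at $\lambda$.

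By first-order optimality, there is a probability vector $(a_k)$, supported on at most two of these indices, such that $\sum_ka_k\psi_k'(\lambda)\ge0$, with equality if $\lambda>0$. In terms of
$$b_k=\frac{a_k(g(k)-\lambda)}{k\sigma},$$
this says
$$\sum_kb_k\le1,\qquad \lambda\sum_kb_k=\lambda.\tag{3}$$

For each $k$ with $a_k>0$, build a component with honeypot weight $qa_k$ and normal weight $pb_k$. The component is a ring with $k$ honeypots in the first case and a pair in the second. Its parameter is $\rho b_k/a_k$. Give any remaining normal weight to an isolated system. Lemmas 1–2 and (3) yield
$$J\ge\sum_{k:a_k>0}b_k\Big(g(k)-\frac{k\sigma b_k}{2a_k}\Big)-c=\lambda+\sum_ka_k\frac{(g(k)-\lambda)^2}{2k\sigma}-c=\Gamma(\sigma)-c.$$

### C. The Capped Curve

We have $k\ge g(k)$, and $y\mapsto(y-\lambda)_+^2/y$ is nondecreasing. Therefore $B(\lambda)\le(u-\lambda)_+^2/u$, with equality for integer $u$. By (1), $\Gamma(\rho)\le u\Phi(\rho)$, again with equality for integer $u$. Since $\Gamma$ is monotone in $g$, we also have $\Gamma(\rho)\ge\lfloor u\rfloor\Phi(\rho)$.

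Finally, take $k=\lfloor u\rfloor$ and $m=kp/q$. Lemma 1 gives $J\ge\mathbb E(k-cY)_+-c=k\Phi(\rho)-c$. ∎

## Appendix B: Proof of Theorem 2

Integrals and inner products are taken with respect to $\pi$. A subscript $H$ restricts them to $H$, without normalization.

### A. Bellman Recursion

This subsection applies to every network. Put $K=\lceil u\rceil$, $r_1=u-K+1\in(0,1]$, and $r_2=\dots=r_K=1$. Let $V_k$ be the value function for the cap $r_1+\dots+r_k$, so that $V_0=0$ and $V_K=V$. Conditioning on the first move gives, for $1\le k\le K$,
$$V_k=r_k+PV_{k-1}\ \text{ on }H,\qquad V_k=(PV_k-c)_+\ \text{ on }N.\tag{4}$$
Define
$$\Delta_k=V_k-V_{k-1},\qquad s_k=(I-P)V_k,\qquad \bar s_k=\frac1q\int_Hs_k.$$
Raising the cap by $r_k$ raises each payoff by an amount in $[0,1]$. Hence $0\le\Delta_k\le1$. From (4),
$$\Delta_k=r_k-s_{k-1}\ \text{ on }H,\qquad s_k=-\min\{c,PV_k\}\ \text{ on }N.\tag{5}$$
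At a normal system with $\Delta_k>0$ we have $V_k>0$. Therefore
$$s_k=-c\quad\text{on }N\cap\{\Delta_k>0\}.\tag{6}$$
Stationarity gives $\int s_k=0$, so $q\bar s_k=\int_N\min\{c,PV_k\}$. It follows that
$$0=\bar s_0\le\bar s_1\le\dots\le\bar s_K\le\rho.\tag{7}$$

### B. An Energy Inequality

Now let the network be undirected, with $\kappa>0$. The form $\mathcal E(f,f')=\langle f,(I-P)f'\rangle$ is symmetric. Write $\mathcal E(f)=\mathcal E(f,f)$.

**Lemma 3 (Energy Seen from the Honeypots).** *For any function $f$, let $s=(I-P)f$ and $\bar s=\frac1q\int_Hs$. Then*
$$2\mathcal E(f)\ge\|s\|_H^2+q\ell\,\bar s^{\,2}.$$

*Proof.* Start the chain from $\pi$ and put $\xi=f(X_0)-f(X_1)$. Then
$$2\mathcal E(f)=\mathbb E\xi^2\ge\mathbb E[\xi^2;X_0\in H]+\mathbb E[\xi^2;X_0\in N,X_1\in H].$$
Since $\mathbb E[\xi\mid X_0]=s(X_0)$, the first term is at least $\|s\|_H^2$.

By reversibility, $\mathbb E[\xi;X_0\in H,X_1\in H]=0$, and so
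$$q\bar s=\mathbb E[\xi;X_0\in H,X_1\in N]=-\mathbb E[\xi;X_0\in N,X_1\in H].$$
The last event has probability $\kappa$. By the Cauchy–Schwarz inequality, the second term is at least $(q\bar s)^2/\kappa=q\ell\bar s^{\,2}$. ∎

### C. Summation over the Residual Information

For $1\le k\le K$, we compute $\mathcal E(\Delta_k,V_k)=\langle\Delta_k,s_k\rangle$ in two ways. By (5) and (6),
$$\mathcal E(\Delta_k,V_k)=qr_k\bar s_k-\langle s_{k-1},s_k\rangle_H-c\int_N\Delta_k.$$
By symmetry of the form,
$$\mathcal E(\Delta_k,V_k)=\tfrac12\big[\mathcal E(V_k)-\mathcal E(V_{k-1})+\mathcal E(\Delta_k)\big].$$
Sum over $k$. To absorb the final term $\frac12\mathcal E(V_K)$, define $\Delta_{K+1}=-V_K$ and $s_{K+1}=0$, with $\bar s_{K+1}=0$. We obtain the identity
$$c\int_NV=q\sum_{k=1}^Kr_k\bar s_k-\sum_{k=1}^{K+1}Q_k,\qquad Q_k=\langle s_{k-1},s_k\rangle_H+\tfrac12\mathcal E(\Delta_k).\tag{8}$$

For all $1\le k\le K+1$, we have $(I-P)\Delta_k=s_k-s_{k-1}$. Lemma 3 and then Jensen's inequality give
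$$\begin{aligned}
Q_k&\ge\tfrac14\|s_k+s_{k-1}\|_H^2+\tfrac{q\ell}4(\bar s_k-\bar s_{k-1})^2\\
&\ge\tfrac q4(\bar s_k+\bar s_{k-1})^2+\tfrac{q\ell}4(\bar s_k-\bar s_{k-1})^2\\
&=\tfrac q2\big(\bar s_k^2+\bar s_{k-1}^2\big)+\tfrac{q(\ell-1)}4(\bar s_k-\bar s_{k-1})^2.
\end{aligned}$$
Substitute this into (8), keeping the last term only for $k=K+1$. Since $c\int_NV=q\rho J$, the result is
$$\rho J\le\sum_{k=1}^K\bar s_k(r_k-\bar s_k)-\frac{\ell-1}4\,\bar s_K^2.\tag{9}$$

Because $r_k\le1$, each summand is at most $r_k\bar s_k(1-\bar s_k)$. Choose $j\in\{1,\dots,K\}$ to maximize $\bar s_j(1-\bar s_j)$. By (7), $\bar s_j=\rho\beta\le\bar s_K$ for some $\beta\in[0,1]$. Using $\sum_kr_k=u$, we conclude that
$$J\le u\beta\left(1-\rho\beta\Big(1+\frac{\ell-1}{4u}\Big)\right).$$
By (1), this proves (2).

### D. Attainment

The general lower bound is part of Theorem 1. Suppose that $u$ is an integer, $p\ge1/2$, and $c\le1/2$. Put $\beta=\min\{1,1/(2\rho)\}$. Form a pair with honeypot weight $q$ and normal weight $\beta p$, and isolate any remaining weight. The pair has $\alpha=\min\{p/q,1/(2c)\}\ge1$. Lemma 2 gives $J\ge u\beta(1-\rho\beta)=u\Phi(2\rho)$. ∎

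## Appendix C: Proof of Theorem 3

In every network, summing (5) and using $q\bar s_K\le cp$ gives
$$\int_HV\le q\sum_{k=1}^K(r_k-\bar s_k)+cp.\tag{10}$$

### A. All Networks

By (5), (6), and $\Delta_k\le1$, we have $q\bar s_k\ge c\int_N\Delta_k$. Thus (10) gives $\int_HV\le qu-cpJ+cp$. By Theorem 1,
$$\bar V\le qu+(1-c)pJ+cp\le u\big(q+(1-c)_+p\Phi(\rho)\big)+cp.$$

For $c\ge1$, isolating the honeypots earns $qu$, which matches this bound in the limit. For $c<1$, use the ring with $k=\lfloor u\rfloor$ and $m=kp/q$. Suppose that $A$ enters at a honeypot with $j$ stages left in the block. Then $D$ earns $j$ by finishing the block, and at least $k-cm=k(1-\rho)$ by waiting for $k$ honeypot stages. Since $j$ is uniform on $\{1,\dots,k\}$, the mean value over honeypot entries is at least
$$k\int_0^1\max\{y,1-\rho\}\,dy=k\big(1-\rho\Phi(\rho)\big).$$
Together with $J\ge k\Phi(\rho)-c$, this gives $\bar V\ge k\big(q+(1-c)p\Phi(\rho)\big)-cp$.

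### B. Undirected Networks

If $\kappa=0$, then $\bar V=qu$, which corresponds to $b=0$. Otherwise put $b_k=q\bar s_k/c\in[0,p]$. Equations (9) and (10), together with $r_k\le1$, give
$$\bar V\le cp+\sum_{k=1}^K(q+b_k)\Big(r_k-\frac{cb_k}q\Big)\le cp+u\max_{0\le b\le p}(q+b)\Big(1-\frac{cb}q\Big).$$
Conversely, for $0<b\le p$, form a pair with weights $q$ and $b$, and isolate any remaining weight. Lemma 2 gives $\bar V\ge\lfloor u\rfloor(q+b)(1-cb/q)-c$. Dividing by $u$ and letting $u\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

We follow Garsia's argument [10]. Put $z=\beta\rho$ and $\phi=z\mathbf 1_H-c\mathbf 1_N$. Define
$$W_0=0,\qquad W_{n+1}=(\phi+PW_n)_+.$$
Then $W_n(x)=\max_{\tau\le n}\mathbb E_x[zh_\tau-cn_\tau]$, which is nondecreasing in $n$.

Let $E_n=\{W_{n+1}>0\}$. Since $PW_n\ge0$, we have $W_{n+1}\le\mathbf 1_{E_n}\phi+PW_n$. Integrating gives
$$\int_{E_n}\phi\ge\int(W_{n+1}-W_n)\ge0.$$
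Hence $c\,\pi(E_n\cap N)\le zq$, that is, $\pi_N(E_n)\le\beta$.

Since $g(k)\le F(z)+zk$ for all $k\ge0$, we have $V\le F(z)+\sup_nW_n$. The set $\{V>F(z)\}$ is therefore contained in the increasing union of the sets $E_n$. This proves the first claim.

For the capped curve with integer $u$, the maximum defining $F$ occurs at $k=0$ or $k=u$. In the ring with $k=u$, the proof of Lemma 1 gives
$$V\ge(u-c\lceil Y\rceil)_+\ge F(\rho Y/m)-c.$$
The second claim follows because $Y/m$ is uniform on $(0,1]$ and $F$ is nonincreasing. ∎
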